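\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
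\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The sequential order of encoder-decoder architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoder-decoder architectures whose input features separate points approximate every continuous operator on each compact set. G\"odeke and Fernsel studied the stronger requirement that one sequence of architectures converges on all compact sets at once. We ask which operators are limits of such sequences, and how often the limit must be iterated before all continuous operators are reached. We call this ordinal the order of the features. For linear features on a separable Banach space, each successor stage of the iteration consists exactly of the operators that are continuous for an explicit weaker norm, and the order is given by Banach's weak$^*$ derived sets. For nonlinear features on a separable metric space, we determine the sharp upper bound for the order: it is a Hausdorff rank of the space in any metrizable compactification. On an analytic input space, the iteration reaches all operators for every choice of features if and only if the space is $\sigma$-compact and completely metrizable. On Hilbert space, one limit always suffices for linear features, whereas we construct point-separating quadratic features from which a rank-one linear operator cannot be reached by any transfinite iteration of limits.
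\end{abstract}

\section{Introduction}
Many methods for learning an operator $G:\X\to\Y$ use approximants of the form
\begin{align*}
    D\circ\varphi\circ E,\qquad E(x)=\big(e_1(x),\dots,e_m(x)\big),\qquad D(c)=\sum_{i=1}^p c_i\psi_i .
\end{align*}
The encoder $E$ reads finitely many features $e_i$ of the input, such as point samples or basis coefficients. A neural network $\varphi:\R^m\to\R^p$ processes them, and the decoder $D$ returns an element of $\Y$. DeepONets \cite{ChenChen,Lu} are the best-known example.

G\"odeke and Fernsel \cite{GF} distinguish two senses in which a class $S$ of approximants can be universal.
\begin{enumerate}[label=(\textbf{\Alph*})]
    \item For every continuous $G$ and every compact $K\subseteq\X$, some sequence in $S$ converges to $G$ uniformly on $K$.
    \item For every continuous $G$, some sequence in $S$ converges to $G$ uniformly on every compact $K\subseteq\X$.
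\end{enumerate}
They show that (A) implies (B) for all sets $S\subseteq\CC(\X,\Y)$ exactly when $\X$ is hemicompact. The sets that separate the two statements in their proof consist of maps that are constant outside certain open sets, and have no encoder-decoder structure. For the standard encoders they prove (B).

This suggests asking how far an encoder-decoder class satisfying (A) can be from satisfying (B). There is a natural way to measure the distance. Form the set of all limits in the sense of (B), then all limits of those, and so on. How many rounds are needed to obtain every continuous operator, and does the process get there at all? We answer these questions for continuous features and linear decoders.

\subsection{Related work on sequential approximation}
\textbf{Operator learning.}
Statement (B) was obtained for Riesz bases in Hilbert spaces by Schwab, Stein and Zech \cite{SSZ}, and for spaces with the encoder-decoder approximation properties in \cite{GF}. Oliveira and Pestov \cite{OP} proved compact-open density on arbitrary locally convex spaces when all linear encoders are available. Liu and Shen \cite{LS} characterized approximability with a common modulus of continuity through fixed families of encoder-decoder pairs that converge on every compact set. In these works the encoders are chosen so that approximation succeeds. Here they are prescribed.

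\textbf{Weak$^*$ derived sets.}
Iterated weak$^*$ sequential closures of subspaces of a dual space go back to Mazurkiewicz and Banach. Their possible lengths were determined by Ostrovskii \cite{O87}. Vinokurov, Petunin and Plichko related them to the regularizability of linear inverse problems, and Saint-Raymond \cite{SR} and Plichko to the Borel class of inverse operators; see the survey \cite{O01}. This theory is the closest predecessor of Section \ref{sec:linear}, and we use it there.

\textbf{Sequential Stone--Weierstrass theorems.}
Frol\'ik \cite{Frolik} proved that on an analytic space every continuous function arises from any point-separating algebra by iterated \emph{pointwise} limits, where the intermediate functions may be discontinuous. Fremlin \cite{Fremlin} studied the number of iterations for arbitrary subsets of $\CC(\X,\R)$ with the pointwise topology. For continuous convergence, there are Stone--Weierstrass theorems for algebras that generate the topology of $\X$, see \cite{Binz}. Our features only separate points. We therefore meet a transfinite chain of weaker topologies, similar in spirit to Solecki's filtrations \cite{Solecki}.

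\subsection{Contribution}
Let $\EE$ be a point-separating family of continuous features on a separable metric space $\X$. We write $\ord(\EE)$ for the number of rounds described above, and $\ord(\EE)=\infty$ if no ordinal suffices. Thus (B) means $\ord(\EE)=1$. To our knowledge, the following results are new.
\begin{itemize}
    \item \textbf{The operators reached at each stage.}\\
    Theorem \ref{thm:criterion} describes every successor stage. For linear features on a Banach space, stage $\alpha+1$ consists of the operators that are continuous for the norm induced by the $\alpha$-th weak$^*$ derived set of $\spn\EE$ (Theorem \ref{thm:linear}). Hence (A) implies (B) for all linear features exactly on quasi-reflexive spaces. On every other separable Banach space, each countable successor ordinal is an order.

    \item \textbf{The sharp bound for nonlinear features.}\\
    Theorem \ref{thm:rank} bounds $\ord(\EE)$ by a Hausdorff rank $\rk(\X)$ of the input space. The rank is a countable ordinal exactly when $\X$ is $\sigma$-compact and completely metrizable, and then the bound is attained. It equals $1$ exactly when $\X$ is locally compact.

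    \item \textbf{Architectures for which no number of limits suffices.}\\
    Every other analytic space, in particular every infinite-dimensional separable Banach space, carries features of order $\infty$ (Theorem \ref{thm:analytic}). So the analogue of Frol\'ik's theorem for uniform convergence on compact sets fails, and we determine exactly where.

    \item \textbf{Degree two is enough on Hilbert space.}\\
    Linear features on $\ell^2$ always have order $1$. Theorem \ref{thm:quadratic} gives explicit polynomial features of degree two on $\ell^2$ with order $\infty$.
\end{itemize}

\subsection{Outline}
Section \ref{sec:order} defines the order and proves the criterion used throughout. Sections \ref{sec:linear}, \ref{sec:rank} and \ref{sec:never} treat linear features, the sharp bound, and order $\infty$. Section \ref{sec:applications} draws consequences for DeepONets, for Wasserstein and Skorohod spaces, and for function algebras.

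\subsection{Notation}
All vector spaces are real. Throughout, $\X$ is a nonempty separable metric space and $\Y\neq\{0\}$ is a normed space. We write $\CC(\X,\Y)$ for the continuous maps, $\CC(\X)=\CC(\X,\R)$, and $\CC_b(\X)$ for the bounded functions in $\CC(\X)$. For maps, $G_n\to G$ always means uniform convergence on every compact set. Topological terms refer to the metric topology unless another one is named. The indicator function of a set $T$ is $\one_T$. The first uncountable ordinal is $\omega_1$, and $\infty$ is larger than all ordinals.

\section{Iterated limits in the compact-open topology}\label{sec:order}
We first define the stages of the iteration. We then show that each stage is governed by the topology that the previous one induces on $\X$.

\subsection{The order of a feature family}
Fix a set $\Psi\subseteq\Y$ with dense linear span, for instance a basis, a frame, or a dense set of trunk networks. Fix also a set $\FF$ of continuous maps between Euclidean spaces that is a universal function approximator: for all $m,p$, every continuous map $\R^m\to\R^p$ can be approximated by members of $\FF$ uniformly on any given compact set.

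\begin{definition}[Feature family]
A \emph{feature family} is a nonempty set $\EE\subseteq\CC(\X)$ that separates the points of $\X$ and whose members are bounded on bounded sets. We denote by $S_0$ the set of all maps $D\circ\varphi\circ E$, where $E=(e_1,\dots,e_m)$ with $e_i\in\EE$, $\varphi\in\FF$, and $D(c)=\sum_{i\le p}c_i\psi_i$ with $\psi_i\in\Psi$.
\end{definition}

Separation of points is clearly necessary for (A). It is also sufficient. On a compact set $K$, a partition of unity approximates $G$ by a sum $\sum_i f_i\psi_i$ with $f_i\in\CC(K)$. The Stone--Weierstrass theorem approximates the $f_i$ by polynomials in the features, and $\FF$ approximates these polynomials. So $S_0$ always satisfies (A).

\begin{definition}[Order]
For $S\subseteq\CC(\X,\Y)$, let $S'$ be the set of all $G\in\CC(\X,\Y)$ such that $G_n\to G$ for some sequence in $S$. Put $S_{\alpha+1}=(S_\alpha)'$, and $S_\lambda=\bigcup_{\alpha<\lambda}S_\alpha$ for limit ordinals $\lambda$. The \emph{order} $\ord(\EE)$ is the least $\alpha\geq1$ with $S_\alpha=\CC(\X,\Y)$, or $\infty$ if there is none.
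\end{definition}

Every sequence in $S_{\omega_1}$ lies in an earlier stage, so nothing is added after $\omega_1$.

\begin{definition}[Induced topologies]
Let $\A_\alpha$ denote $S_\alpha$ in the special case where $\Y=\R$, $\Psi=\{1\}$ and $\FF$ consists of all continuous maps. Let $\tau_\alpha$ be the coarsest topology on $\X$ that makes all members of $\A_\alpha$ continuous, and let $\cl_\alpha$ be its closure operator.
\end{definition}

The topologies $\tau_\alpha$ increase with $\alpha$ and are coarser than the metric topology. The first one, $\tau_0$, is generated by the features.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
    \item For $G_n,G\in\CC(\X,\Y)$, we have $G_n\to G$ if and only if for all $x\in\X$ and $\varepsilon>0$ there are a neighborhood $U$ of $x$ and $n_0\in\N$ with $\Vert G_n(z)-G(x)\Vert\le\varepsilon$ for all $z\in U$ and $n\geq n_0$.
    \item If $f_1,\dots,f_m\in\A_\alpha$ and $\phi\in\CC(\R^m)$, then $\phi(f_1,\dots,f_m)\in\A_\alpha$.
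    \item If $G\in S_\alpha$ and $h\in\CC(\Y)$, then $h\circ G\in\A_\alpha$. In particular, $G$ is $\tau_\alpha$-continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
The condition in (i) gives uniform convergence on a compact set by passing to a finite subcover. If it fails, there are $z_k\to x$ and $n_k\to\infty$ with $\Vert G_{n_k}(z_k)-G(x)\Vert>\varepsilon$. Then the convergence is not uniform on the compact set $\{x\}\cup\{z_k:k\in\N\}$. By (i), convergence is preserved by composition with a continuous map. Hence (ii) and (iii), which are clear for $\alpha=0$, follow by induction.
\end{proof}

\subsection{The operators reached at each stage}
\begin{theorem}\label{thm:criterion}
An operator $G\in\CC(\X,\Y)$ belongs to $S_{\alpha+1}$ if and only if for all $x\in\X$ and $\varepsilon>0$ there is a neighborhood $U$ of $x$ such that
\begin{align}\label{eq:criterion}
    \Vert G(z)-G(x)\Vert\le\varepsilon\quad\text{for all }z\in\cl_\alpha U .
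\end{align}
\end{theorem}
\begin{proof}
Let $G_n\to G$ with $G_n\in S_\alpha$, and take $U$ and $n_0$ from Lemma \ref{lem:basic}(i). Each $G_n$ is $\tau_\alpha$-continuous, so the estimate there extends to $\cl_\alpha U$. Letting $n\to\infty$ gives \eqref{eq:criterion}.

Conversely, let $G$ satisfy the condition. Write $\VV_\alpha$ for the linear span of the maps $x\mapsto f(x)\psi$ with $f\in\A_\alpha$ and $\psi\in\Psi$. We show that $G\in(\VV_\alpha)'\subseteq S_{\alpha+1}$.

\textbf{Step 1: Cut-off functions.} Let $F$ be $\tau_\alpha$-closed. For $x\notin F$, the definition of $\tau_\alpha$ and Lemma \ref{lem:basic}(ii) give $g_x\in\A_\alpha$ with values in $[0,1]$ that equals $1$ on $F$ and vanishes on an open neighborhood of $x$. Countably many of these neighborhoods cover $\X\setminus F$. Taking finite products, we obtain $h_n\in\A_\alpha$ with values in $[0,1]$ and $h_n=1$ on $F$, such that each $x\notin F$ has a neighborhood on which all but finitely many $h_n$ vanish.

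\textbf{Step 2: One accuracy.} Fix an integer $k\geq0$. By assumption and separability, there are an open cover $(U_i)_{i\in\N}$ of $\X$ and $y_i\in\spn\Psi$ with $\Vert G-y_i\Vert\le2^{-k}$ on $F_i\coloneqq\cl_\alpha U_i$. Let $h_{i,n}$ be the functions of Step 1 for $F_i$, and put
\begin{align*}
    H_{k,n}\coloneqq\sum_{i=1}^n h_{i,n}\prod_{j<i}(1-h_{j,n})\,y_i\in\VV_\alpha .
\end{align*}
Let $x\in U_l$ and $n\geq l$. On $U_l$ we have $h_{l,n}=1$, so the coefficients of the $y_i$ sum to one and vanish for $i>l$. For $i\le l$ with $x\notin F_i$, they vanish on a fixed neighborhood of $x$ once $n$ is large. Only indices with $x\in F_i$ remain. Thus $x$ has a neighborhood on which
\begin{align}\label{eq:onescale}
    \Vert H_{k,n}(\cdot)-G(x)\Vert\le2^{-k}\quad\text{for all large }n .
\end{align}

\textbf{Step 3: All accuracies.} We use the truncation familiar from uniform limits of Baire class one functions. Let $\rho_k$ be the radial retraction of $\Y$ onto the closed ball of radius $3\cdot2^{-k}$ about $0$, and put
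\begin{align*}
    G_n\coloneqq H_{0,n}+\sum_{k=1}^n\rho_k\circ(H_{k,n}-H_{k-1,n}).
\end{align*}
Since $\rho_k(y)$ is $y$ times a continuous function of $\Vert y\Vert$, Lemma \ref{lem:basic}(ii) gives $G_n\in\VV_\alpha$. Fix $x$ and $m$. On some neighborhood of $x$ and for large $n$, \eqref{eq:onescale} holds for all $k\le m$. There $\rho_1,\dots,\rho_m$ have no effect, and the terms up to $k=m$ add up to $H_{m,n}$. The remaining terms have total norm at most $3\cdot2^{-m}$. So $\Vert G_n(\cdot)-G(x)\Vert\le4\cdot2^{-m}$ there, and $G_n\to G$ by Lemma \ref{lem:basic}(i).

\textbf{Step 4: Passing to networks.} We prove $(\VV_\alpha)'\subseteq S_{\alpha+1}$ by induction. Members of a sequence in $\VV_0$ have the form $D_n\circ\phi_n\circ E_n$ with continuous $\phi_n$. The encoder $E_n$ is bounded on the ball of radius $n$ about a fixed point. So we can replace $\phi_n$ by a member of $\FF$ with an error of at most $1/n$ on this ball, which does not change the limit. If $\alpha\geq1$, every member of $\VV_\alpha$ lies in $\VV_{\beta+1}\subseteq(\VV_\beta)'\subseteq S_{\beta+1}$ for some $\beta<\alpha$. Hence $\VV_\alpha\subseteq S_\alpha$.
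\end{proof}

\begin{corollary}\label{cor:order}
We have $\ord(\EE)\le\alpha+1$ if and only if every point of $\X$ has a neighborhood base of $\tau_\alpha$-closed sets. The order is a countable successor ordinal or $\infty$, and it does not depend on $\Y$, $\Psi$ or $\FF$.
\end{corollary}
\begin{proof}
If such bases exist, every continuous $G$ satisfies \eqref{eq:criterion}. Conversely, apply \eqref{eq:criterion} to $G=\min\{1,d(x,\cdot)\}\,y$ with $y\neq0$, where $d$ is any metric inducing the topology of $\X$.

Suppose that $S_\lambda=\CC(\X,\Y)$ for a limit ordinal $\lambda\le\omega_1$. Then $\A_\lambda=\CC(\X)$ by Lemma \ref{lem:basic}(iii). If $\lambda=\omega_1$, some $\A_\beta$ with $\beta<\lambda$ contains a countable set of functions generating the metric topology, so $\ord(\EE)\le\beta+1$. If $\lambda$ is countable, the Banach space $\CC_b(\X)$ is the union of the subspaces $\A_{\beta+1}\cap\CC_b(\X)$, $\beta<\lambda$. They are closed by Theorem \ref{thm:criterion}, so one of them is all of $\CC_b(\X)$ by Baire's theorem. The test functions above are bounded, and again $\ord(\EE)\le\beta+1$. Thus the order is never a limit ordinal, and the first assertion determines it in terms of the $\tau_\alpha$ alone.
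\end{proof}

\section{Linear features}\label{sec:linear}
In this section, $\X$ is a separable Banach space, $\EE\subseteq\X^*$ and $M=\spn\EE$. Separation of points means that $M$ is \emph{total}. We turn Theorem \ref{thm:criterion} into a continuity condition.

\begin{definition}[Weak$^*$ derived sets]
Put $M_{(0)}=M$. Let $M_{(\alpha+1)}$ be the set of limits of weak$^*$ convergent sequences in $M_{(\alpha)}$, and take unions at limit ordinals. Define norms $\vert\cdot\vert_\alpha\le\Vert\cdot\Vert$ on $\X$ by
\begin{align*}
    \vert x\vert_\alpha\coloneqq\sup\{f(x):f\in M_{(\alpha)},\ \Vert f\Vert\le1\}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:linear}
For every ordinal $\alpha$,
\begin{align*}
    S_{\alpha+1}=\CC\big((\X,\vert\cdot\vert_\alpha),\Y\big).
\end{align*}
Moreover, $\ord(\EE)$ is the least successor ordinal $\gamma$ with $M_{(\gamma)}=\X^*$.
\end{theorem}
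\begin{proof}
We show by induction that $\tau_\alpha$ is a locally convex topology with dual $M_{(\alpha)}$, and obtain the formula along the way. The claim holds for $\tau_0=\sigma(\X,M)$. It passes to limit ordinals, because the dual of the supremum of a chain of locally convex topologies is the union of their duals.

Assume it for $\alpha$. By the bipolar theorem, the $\tau_\alpha$-closure of $\{z:\Vert z-x\Vert\le r\}$ is $\{z:\vert z-x\vert_\alpha\le r\}$. So the condition of Theorem \ref{thm:criterion} says exactly that $G$ is continuous for $\vert\cdot\vert_\alpha$. This proves the formula, and its scalar case shows that $\tau_{\alpha+1}$ is the topology of $\vert\cdot\vert_\alpha$. Again by the bipolar theorem, the dual unit ball of this norm is the weak$^*$ closure of $\{f\in M_{(\alpha)}:\Vert f\Vert\le1\}$. Bounded subsets of $\X^*$ are weak$^*$ metrizable, and weak$^*$ convergent sequences are bounded. Hence the dual of $\tau_{\alpha+1}$ is $M_{(\alpha+1)}$.

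Finally, $S_{\alpha+1}=\CC(\X,\Y)$ holds exactly when $\vert\cdot\vert_\alpha$ and $\Vert\cdot\Vert$ are equivalent. By uniform boundedness, this holds exactly when they have the same dual.
\end{proof}

Recall that $\X$ is \emph{quasi-reflexive} if it has finite codimension in $\X^{**}$. We use three known facts about total subspaces \cite[Theorems 1.3, 1.5 and 2.3]{O01}. First, $M_{(\gamma)}=\X^*$ for some countable $\gamma$. Second, $M_{(1)}=\X^*$ if $\X$ is quasi-reflexive. Third, if $\X$ is not quasi-reflexive, then for each countable $\alpha$ there is a total $M$ with $M_{(\alpha)}\neq M_{(\alpha+1)}=\X^*$ \cite{O87}.

\begin{corollary}\label{cor:linear}
If $\X$ is quasi-reflexive, every linear feature family has order $1$. Otherwise, the orders of linear feature families are exactly the countable successor ordinals, and each is attained by a countable family.
\end{corollary}
\begin{proof}
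Combine these facts with Theorem \ref{thm:linear}. Replacing $\EE$ by a countable weak$^*$ dense subset of the unit ball of $M$ does not change $\vert\cdot\vert_0$, so it changes neither $S_1$ nor the order.
\end{proof}

\section{The largest order on a given input space}\label{sec:rank}
We return to arbitrary features on a separable metric space. Their order is limited by the number of times that $\X$ and its remainder in a compactification accumulate on each other.

\subsection{The rank of an input space}
Let $Z$ be a compact metric space containing a dense homeomorphic copy of $\X$. In this section, bars denote closures in $Z$. Define closed sets $Z_\beta$, with parts $P_\beta=Z_\beta\cap\X$ and $Q_\beta=Z_\beta\setminus\X$, by
\begin{align*}
    Z_0=Z,\qquad Z_{\beta+1}=\overline{P_\beta}\cap\overline{Q_\beta},\qquad Z_\lambda=\bigcap_{\beta<\lambda}Z_\beta\quad\text{for limit }\lambda .
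\end{align*}
This is the classical derivative behind Hausdorff's difference hierarchy and the separation rank of Kechris and Louveau \cite{KL}. Note that
\begin{align}\label{eq:PQ}
    P_{\beta+1}=\overline{Q_\beta}\cap\X,\qquad Q_{\beta+1}=\overline{P_\beta}\setminus\X .
\end{align}

\begin{definition}[Rank]
The \emph{rank} $\rk(\X)$ is the least successor ordinal $\alpha$ such that $P_\alpha$ or $Q_\alpha$ is empty, or $\infty$ if there is none.
\end{definition}

For example, an open disc together with one boundary point has rank $2$. The next lemma collects standard properties.

\begin{lemma}\label{lem:rank}
The rank does not depend on $Z$. It equals $1$ if and only if $\X$ is locally compact. It is countable if $\X$ is $\sigma$-compact and completely metrizable, and $\infty$ otherwise.
\end{lemma}
\begin{proof}
Any two choices of $Z$ are images of a third one, the closure of the diagonal copy of $\X$ in their product. So consider a continuous $\pi:\tilde Z\to Z$ that is the identity on $\X$. It is onto and commutes with closures. Also $\pi^{-1}(\X)=\X$: if $x_n\in\X$ converge to $p$ and $\pi(p)\in\X$, then $x_n\to\pi(p)$ in $\X$, so $p=\pi(p)$. Now $\pi(\tilde Z_\beta)=Z_\beta$ follows by induction, from \eqref{eq:PQ} at successors and compactness at limits. Hence the ranks agree.

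By \eqref{eq:PQ}, the rank is $1$ exactly when $\X$ is open in $Z$, that is, locally compact.

The sets $Z_\beta$ are equal to some $Z_\infty$ from a countable index on. If $Z_\infty\neq\emptyset$, the rank is $\infty$ and both $\X$ and $Z\setminus\X$ are dense in $Z_\infty$. By Baire's theorem they are not both $G_\delta$ sets. If $Z_\infty=\emptyset$, the rank is countable, and
\begin{align*}
    \X=\bigcup_\beta\big(Z_\beta\setminus\overline{Q_\beta}\big),\qquad Z\setminus\X=\bigcup_\beta\big(Z_\beta\setminus\overline{P_\beta}\big)
\end{align*}
are both $F_\sigma$ sets. Finally, $\X$ is $F_\sigma$ in $Z$ exactly when it is $\sigma$-compact, and $G_\delta$ exactly when it is completely metrizable.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $\X$ be a separable metric space.
\begin{enumerate}[(i)]
    \item Every feature family satisfies $\ord(\EE)\le\rk(\X)$.
    \item For every countable $\beta<\rk(\X)$, some countable family of bounded features has $\ord(\EE)>\beta$.
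\end{enumerate}
In particular, $\max_\EE\ord(\EE)=\rk(\X)$ if $\X$ is $\sigma$-compact and completely metrizable. On every other space, the orders have no countable bound.
\end{theorem}

We prove the two parts in the next two subsections. Both use that the quotient of $Z$ by a closed equivalence relation $R$ is compact Hausdorff. Thus, if $y$ is equivalent to no point of a closed set, some $R$-invariant $f\in\CC(Z)$ vanishes on that set and has $f(y)=1$.

\subsection{The upper bound}
Since $\{(x,y)\in\X^2:x\neq y\}$ is Lindel\"of, countably many features $e_i$ already separate points. Replacing $\EE$ by $\{\arctan\circ\,e_i\}$ can only shrink the sets $\A_\alpha$. So we may assume that $\EE$ is countable and its members are bounded. Using them as additional coordinates of an embedding into the Hilbert cube, we choose $Z$ such that all features extend continuously to $Z$.

Write $p\sim q$ if all extended features agree at $p,q\in Z$. Each class contains at most one point of $\X$. Consider the decreasing closed equivalence relations
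\begin{align*}
    R_\beta\coloneqq\{(p,p):p\in Z\}\cup\{(p,q)\in Z_\beta\times Z_\beta:p\sim q\}.
\end{align*}
The following lemma shows that after $\beta$ rounds, only the identifications inside $Z_\beta$ still matter.

\begin{lemma}\label{lem:upper}
For every ordinal $\beta$, the following hold.
\begin{enumerate}
    \item[$(a_\beta)$] If $U\subseteq\X$ and $y\in\cl_\beta U$, then $(p,y)\in R_\beta$ for some $p\in\overline U$.
    \item[$(b_\beta)$] Let $f\in\CC(Z)$ satisfy $f(x)=f(q)$ whenever $x\in P_{\beta+1}$, $q\in Q_{\beta+1}$ and $x\sim q$. Then $f\vert_\X\in\A_{\beta+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If no $p\in\overline U$ has $p\sim y$, compactness gives a finite tuple $E$ of features with $E(y)\notin E(\overline U)$. As $E(\overline U)$ is closed, $y\notin\cl_0U$. This proves $(a_0)$.

Next, $(a_\beta)$ implies $(b_\beta)$. Suppose that $f\vert_\X$ violates Theorem \ref{thm:criterion} at $x$, and let $U_n\subseteq\X$ be the trace of the ball of radius $1/n$ about $x$ in $Z$. There are $\varepsilon>0$ and $y_n\in\cl_\beta U_n$ with $\vert f(y_n)-f(x)\vert>\varepsilon$. Choose $p_n\in\overline{U_n}$ with $(p_n,y_n)\in R_\beta$. Then $p_n\to x$, and we may assume $y_n\to q\in Z$. We get $q\sim x$ and $f(q)\neq f(x)$, so $q\notin\X$. For large $n$ we have $p_n\neq y_n$. This forces $y_n\in P_\beta$ and $p_n\in Q_\beta$. By \eqref{eq:PQ}, $x\in P_{\beta+1}$ and $q\in Q_{\beta+1}$, which contradicts the assumption on $f$.

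Further, $(b_\beta)$ implies $(a_{\beta+1})$. If $y$ is not $R_{\beta+1}$-equivalent to a point of $\overline U$, take an $R_{\beta+1}$-invariant $f\in\CC(Z)$ with $f(y)=1$ and $f=0$ on $\overline U$. Then $f\vert_\X\in\A_{\beta+1}$, so $y\notin\cl_{\beta+1}U$.

Finally, let $\lambda$ be a limit ordinal and $y\in\cl_\lambda U$. For $\beta<\lambda$ we have $y\in\cl_\beta U$, so the compact sets $\{p\in\overline U:(p,y)\in R_\beta\}$ are nonempty. They decrease, and any common point proves $(a_\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}(i)]
If $\rk(\X)=\beta+1$, the assumption in $(b_\beta)$ is void. So $\A_{\beta+1}$ contains all distance functions $d_Z(x,\cdot)$. By Theorem \ref{thm:criterion}, each $x\in\X$ has a base of $\tau_\beta$-closed neighborhoods, and Corollary \ref{cor:order} applies.
\end{proof}

\subsection{The lower bound}
We construct features by identifying points of $\X$ with points of the remainder. The identifications are arranged along a well-founded tree, as in the linear constructions of long chains of derived sets discussed in \cite[Section 2]{O01}.

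\begin{definition}[Gluing]
A \emph{gluing} is a compact set $\Gamma\subseteq Z\times Z$ such that the sets $\{p,q\}$ belonging to different pairs $(p,q)\in\Gamma$ are disjoint, and each contains at most one point of $\X$. A feature family \emph{respects} $\Gamma$ if each feature extends to some $e\in\CC(Z)$ with $e(p)=e(q)$ for all $(p,q)\in\Gamma$.
\end{definition}

Write $\Gamma^{-1}=\{(q,p):(p,q)\in\Gamma\}$. The union of $\Gamma$, $\Gamma^{-1}$ and the diagonal is a closed equivalence relation that identifies no two points of $\X$. A countable dense set of its invariant functions, restricted to $\X$, is therefore a family of bounded features respecting $\Gamma$.

\begin{lemma}\label{lem:lower}
Let $\beta$ be countable, and let $V,W\subseteq Z$ be disjoint open sets with $x\in V\cap P_\beta$ and $q\in W\cap Q_\beta$. Then there is a gluing $\Gamma\subseteq V\times W$ such that every feature family respecting $\Gamma$ satisfies $x\in\cl_\beta(W\cap\X)$. In particular, such a family has order greater than $\beta$.
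\end{lemma}
\begin{proof}
We use induction on $\beta$. For $\beta=0$, take $\Gamma=\{(x,q)\}$. If $y_k\in W\cap\X$ converge to $q$, then $e(y_k)\to e(x)$ for every feature $e$, as required.

Let $\beta>0$. If $\beta$ is a successor, let every $\beta_k$ be its predecessor. Otherwise let $\beta_k<\beta$ increase to $\beta$. By \eqref{eq:PQ}, there are distinct $q_k\in V\cap Q_{\beta_k}$ converging to $x$, and distinct $y_k\in W\cap P_{\beta_k}$ converging to $q$. Choose pairwise disjoint open sets with diameters tending to zero such that
\begin{align*}
    q_k\in V_k\subseteq V\setminus\{x\},\qquad y_k\in W_k\subseteq W\setminus\{q\}.
\end{align*}
The induction hypothesis, with the two sides exchanged, gives gluings $\Gamma_k\subseteq W_k\times V_k$ that enforce $y_k\in\cl_{\beta_k}(V_k\cap\X)$. Put
\begin{align*}
    \Gamma\coloneqq\{(x,q)\}\cup\bigcup_{k\in\N}\Gamma_k^{-1}.
\end{align*}
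The sets $V_k\times W_k$ shrink to $(x,q)$, so $\Gamma$ is compact, and it is a gluing.

Let $\EE$ respect $\Gamma$, and let $f\in\A_\beta$. Then $f\in\A_{\gamma+1}$ for some $\gamma$ with $\gamma\le\beta_k$ for large $k$. For each neighborhood $U$ of $x$ in $\X$ and large $k$, we have $V_k\cap\X\subseteq U$ and thus $y_k\in\cl_\gamma U$. Theorem \ref{thm:criterion} gives $f(y_k)\to f(x)$. Hence $y_k\to x$ in $\tau_\beta$, which proves the claim. Since $x\notin\overline W$, the topology $\tau_\beta$ is not the metric topology, so $\A_\beta\neq\CC(\X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}(ii)]
The case $\beta=0$ is trivial. If $\beta$ is a successor, $P_\beta$ and $Q_\beta$ are nonempty and Lemma \ref{lem:lower} applies.

Let $\beta$ be a limit ordinal, and let $\beta_k<\beta$ increase to $\beta$. By compactness there is $z\in Z_\beta$. For $\gamma<\beta$, the point $z$ lies in the closure of both $P_{\gamma+1}$ and $Q_{\gamma+1}$, and it belongs to only one of them. So each punctured open neighborhood of $z$ meets $Z_{\gamma+1}$, and hence meets both $P_\gamma$ and $Q_\gamma$. We can thus choose open sets $V_k,W_k\subseteq Z\setminus\{z\}$, all disjoint and shrinking to $z$, such that $V_k$ meets $P_{\beta_k}$ and $W_k$ meets $Q_{\beta_k}$. Let $\Gamma_k\subseteq V_k\times W_k$ be given by Lemma \ref{lem:lower}. Then $\{(z,z)\}\cup\bigcup_k\Gamma_k$ is a gluing, and a family respecting it has order greater than every $\beta_k$. The order is not a limit ordinal, so it is greater than $\beta$.
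\end{proof}

\section{Architectures for which no number of limits suffices}\label{sec:never}
If $\rk(\X)=\infty$, Theorem \ref{thm:rank} leaves open whether each single family has countable order, as linear families on a Banach space do. We show that this fails. Recall that $\X$ is \emph{analytic} if it is a continuous image of $\N^\N$. This includes all Borel subsets of complete separable metric spaces.

\begin{theorem}\label{thm:analytic}
For an analytic metric space $\X$, the following are equivalent.
\begin{enumerate}[(i)]
    \item Every feature family has countable order.
    \item Every countable family of bounded features has countable order.
    \item $\X$ is $\sigma$-compact and completely metrizable.
\end{enumerate}
Consequently, $\max_\EE\ord(\EE)=\rk(\X)$ for every analytic $\X$.
\end{theorem}

\begin{theorem}\label{thm:quadratic}
On $\X=\ell^2$ there are a countable feature family of continuous polynomials of degree two and a functional $f\in\X^*$ such that, for $y\in\Y\setminus\{0\}$, the operator $x\mapsto f(x)y$ belongs to no $S_\alpha$.
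\end{theorem}

Both theorems rest on one example.

\subsection{A space of words}
Consider words over the alphabet $\mathbb Z\setminus\{0\}$. Let $N$ consist of all finite words and all infinite words with only finitely many negative letters. We write $\emptyset$ for the empty word, $si$ for the word $s$ followed by the letter $i$, and $b\vert k$ for the first $k$ letters of $b$. For a finite word $s$, put
\begin{align*}
    A_s\coloneqq\{s\,i_1i_2\ldots:\ i_k>0\text{ for all }k\in\N\},\qquad
    B_s\coloneqq\bigcup_{i<0}A_{si},\qquad
    C_s\coloneqq\{s\}\cup\bigcup_{i\neq0}B_{si}.
\end{align*}
Thus $B_s$ consists of the infinite words whose last negative letter directly follows the prefix $s$. Let $\TT$ be the family of all these sets, and $\TT_0$ the subfamily of the $A_s$ and $B_s$.

Under inclusion, $\TT$ is a forest. Its roots are $A_\emptyset$, $B_\emptyset$ and all $C_s$, and they partition $N$. The children of $C_s$ are the $B_{si}$. Those of $B_s$ are the $A_{si}$ with $i<0$, and those of $A_s$ are the $A_{si}$ with $i>0$. Every member of $\TT_0$ is the disjoint union of its children.

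Give $N$ the topology induced by the injection $z\mapsto(\one_T(z))_{T\in\TT}$ into the Cantor space $\{0,1\}^\TT$. Neighborhood bases are
\begin{align}\label{eq:bases}
    \{s\}\cup\bigcup_{\vert i\vert>m}B_{si}\quad(m\in\N)\ \text{ at a finite word }s,\qquad
    A_{b\vert k}\quad(k\text{ large})\ \text{ at an infinite word }b .
\end{align}
The infinite words form the topological sum of $A_\emptyset$ and the $B_s$, each a copy of $\N^\N$. So each root is a completely metrizable space with at most one point added, hence a $G_\delta$ subset of Cantor space. As the topological sum of the roots, $N$ is separable, completely metrizable and zero-dimensional.

Let $[s]$ be the set of words in $N$ that begin with $s$. Sorting infinite words by the position of their last negative letter gives the disjoint union
\begin{align}\label{eq:cone}
    [s]=A_s\cup B_s\cup\bigcup_{t\succeq s}C_t,
\end{align}
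where $t\succeq s$ runs over the finite words beginning with $s$, including $s$. Any union of roots is clopen, so $[s]$ is clopen. The functions $\one_{[s]}$ separate points, and so they form a feature family on $N$.

\begin{lemma}\label{lem:words}
For this feature family, the continuous function $\one_{A_\emptyset}$ belongs to no $\A_\alpha$.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the set of $f\in\CC(N)$ with
\begin{align}\label{eq:link}
    f(s)\in\overline{f(A_s)}\cap\overline{f(B_s)}\quad\text{for every finite word }s .
\end{align}
The function $\one_{A_\emptyset}$ violates \eqref{eq:link} at the empty word. It suffices to show $\A_0\subseteq\mathcal L$ and $\mathcal L'\subseteq\mathcal L$.

Let $f$ be a function of $\one_{[s_1]},\dots,\one_{[s_m]}$. If the letter $i$ occurs in none of $s_1,\dots,s_m$, these features take the same values on $[si]$ as at $s$. So $f=f(s)$ on $A_{si}$. Choosing such letters of both signs gives \eqref{eq:link}.

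Now let $f_n\to f$ with $f_n\in\mathcal L$. We claim that
\begin{align}\label{eq:limits}
    \lim_{\vert i\vert\to\infty}f(si)=f(s)\qquad\text{and}\qquad\lim_{k\to\infty}f(b\vert k)=f(b)
\end{align}
for all finite $s$ and all infinite $b\in N$. Let $\varepsilon>0$. By Lemma \ref{lem:basic}(i) and \eqref{eq:bases}, there are $m,n_0$ with $\vert f_n-f(s)\vert\le\varepsilon$ on $B_{si}$ whenever $\vert i\vert>m$ and $n\geq n_0$. Condition \eqref{eq:link} for $f_n$ gives $\vert f_n(si)-f(s)\vert\le\varepsilon$, and letting $n\to\infty$ proves the first limit. Likewise, $\vert f_n-f(b)\vert\le\varepsilon$ on $A_{b\vert k}$ for all large $k$ and $n$. Then \eqref{eq:link} gives $\vert f_n(b\vert k)-f(b)\vert\le\varepsilon$, which proves the second limit.

It remains to deduce \eqref{eq:link} for $f$ from \eqref{eq:limits}. Fix $s$ and $\varepsilon>0$. By the first limit, we can successively choose a letter $i_1$ of prescribed sign and positive letters $i_2,i_3,\dots$ such that
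\begin{align*}
    \vert f(si_1\ldots i_k)-f(si_1\ldots i_{k-1})\vert\le2^{-k}\varepsilon\quad\text{for all }k\geq1 .
\end{align*}
The word $b=si_1i_2\ldots$ lies in $A_s$ if $i_1>0$ and in $B_s$ if $i_1<0$. By the second limit, $\vert f(b)-f(s)\vert\le\varepsilon$. Hence $f\in\mathcal L$.
\end{proof}

\subsection{Analytic input spaces}
We use Hurewicz's theorem \cite[Theorem 21.18]{Kechris}. In a compact metric space, an analytic set that is not $F_\sigma$ contains a relatively closed copy of $\N^\N$, and a Borel set that is not $G_\delta$ contains a relatively closed copy of $\Q$. We also use that every zero-dimensional, separable, completely metrizable space is homeomorphic to a closed subset of $\N^\N$ \cite[Theorem 7.8]{Kechris}.

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Theorem \ref{thm:rank} and Lemma \ref{lem:rank} show that (iii) implies (i), and (i) clearly implies (ii). Suppose that (iii) fails. We first find a closed set $L\subseteq\X$ carrying a countable family of bounded features of order $\infty$.

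If $\X$ is not $\sigma$-compact, it contains a closed copy of $\N^\N$ and hence of $N$. Then Lemma \ref{lem:words} applies.

If $\X$ is $\sigma$-compact but not completely metrizable, it contains a closed copy $L$ of $\Q$. We identify $L$ with the topological sum of $\Q$ and $\Q+\sqrt2$, which is homeomorphic to $\Q$. Take the single feature $\arctan$, so that $\tau_0$ is the Euclidean topology on $\Q\cup(\Q+\sqrt2)$. For every neighborhood $U$ of a point $x\in L$, the set $\cl_0U$ is a $\tau_0$-neighborhood of $x$. Theorem \ref{thm:criterion} and induction give $\tau_\alpha=\tau_0$ for all $\alpha$. So the continuous function $\one_\Q$ belongs to no $\A_\alpha$.

In both cases, extend the features from $L$ to bounded continuous functions on $\X$. Add the functions $\min\{1,\dist(\cdot,L\cup U)\}$, where $U$ runs through a countable base. They vanish on $L$ and separate every point outside $L$ from every other point. We obtain a feature family on $\X$. By induction, restriction to $L$ maps its class $\A_\alpha$ into the corresponding class on $L$. Every continuous function on $L$ extends to $\X$, so the order on $\X$ is $\infty$.
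\end{proof}

\subsection{Quadratic features on Hilbert space}
We map $N$ into Hilbert space so that the features $\one_{[s]}$ become quadratic forms. Further quadratic features, which vanish on the image of $N$, separate the remaining points.

\begin{proof}[Proof of Theorem \ref{thm:quadratic}]
\textbf{Step 1: The map.} Identify $\X$ with $\ell^2(\TT)$. Put $c_T=1$ for roots $T$, put $c_{B_{si}}=1/\vert i\vert$, and put $c_{T'}=c_T/2$ for each child $T'$ of a set $T\in\TT_0$. Define
\begin{align*}
    J:N\to\X,\qquad J(z)\coloneqq\big(c_T\one_T(z)\big)_{T\in\TT}.
\end{align*}
If $z\in T\in\TT_0$, the coordinates of $J(z)$ indexed by subsets of $T$ form a vector of norm at most $2c_T$. So $J$ is well defined. Moreover, $\Vert J(z)-J(s)\Vert\le2/\vert i\vert$ for $z\in B_{si}$, and $J(A_{b\vert k})$ has diameter at most $4c_{A_{b\vert k}}$, which tends to zero for each infinite $b\in N$. By \eqref{eq:bases}, $J$ is continuous.

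\textbf{Step 2: The features.} Let $\xi_T(x)=x_T/c_T$, so that $\xi_T\circ J=\one_T$. Let $\EE$ consist of
\begin{align}
    &\xi_T^2-\xi_T &&\text{for }T\in\TT,\label{eq:q1}\\
    &\xi_T\,\xi_{T'} &&\text{for disjoint }T,T'\in\TT,\label{eq:q2}\\
    &\xi_T^2-\sum_{T'\text{ child of }T}\xi_{T'}^2 &&\text{for }T\in\TT_0,\label{eq:q3}\\
    &\xi_{A_s}^2+\xi_{B_s}^2+\sum_{t\succeq s}\xi_{C_t}^2 &&\text{for finite words }s.\label{eq:q4}
\end{align}
The weights $c_T$ are constant within each infinite sum, so these are continuous polynomials on $\X$. Composed with $J$, the first three types vanish, and \eqref{eq:q4} becomes $\one_{[s]}$ by \eqref{eq:cone}.

\textbf{Step 3: The features separate points.} Suppose that all features agree at $x,x'\in\X$. By \eqref{eq:q1},
\begin{align*}
    \delta_T\coloneqq\xi_T(x)-\xi_T(x')=\xi_T(x)^2-\xi_T(x')^2 .
\end{align*}
Let $\DD=\{T\in\TT:\delta_T\neq0\}$. For $T\in\DD$ we get $\xi_T(x')=1-\xi_T(x)$ and $\delta_T=2\xi_T(x)-1$. For disjoint $T,T'\in\DD$, feature \eqref{eq:q2} then yields $\xi_T(x)+\xi_{T'}(x)=1$, that is, $\delta_T=-\delta_{T'}$. Three nonzero numbers cannot be pairwise opposite. So $\DD$ contains no three pairwise disjoint sets.

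We construct a finitely supported signed measure $\mu$ on $N$ with $\mu(T)=\delta_T$ for all $T\in\TT$. By \eqref{eq:q3},
\begin{align}\label{eq:additive}
    \delta_T=\sum_{T'\text{ child of }T}\delta_{T'}\qquad\text{for }T\in\TT_0 .
\end{align}
Let $W$ be the set of infinite $b\in N$ with $A_{b\vert k}\in\DD$ for all large $k$. It has at most two elements. By \eqref{eq:additive}, each $T\in\DD\cap\TT_0$ has a child in $\DD$. Repeating this, we see that $T$ meets $W$. For $b\in W$ and large $k$ we have $A_{b\vert k}\cap W=\{b\}$, so $A_{b\vert(k+1)}$ is the only child of $A_{b\vert k}$ in $\DD$. Hence $\delta_{A_{b\vert k}}$ is eventually constant, and we let $\mu(\{b\})$ be this constant.

Given $T\in\TT_0$, apply \eqref{eq:additive} repeatedly. After sufficiently many generations, the nonzero terms are exactly the numbers $\mu(\{b\})$ with $b\in T\cap W$. Thus $\delta_T=\mu(T)$. For finite words, put $\mu(\{s\})=\delta_{C_s}-\mu(C_s\cap W)$. The $C_s$ are disjoint, so at most four of these numbers are nonzero. This completes the construction of $\mu$.

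By \eqref{eq:q4} and \eqref{eq:cone}, $\mu([s])=0$ for every $s$. Therefore
\begin{align*}
    \mu(\{s\})=\mu([s])-\sum_{i\neq0}\mu([si])=0,\qquad\mu(\{b\})=\lim_{k\to\infty}\mu([b\vert k])=0
\end{align*}
for all finite $s$ and infinite $b$. So $\mu=0$, all $\delta_T$ vanish, and $x=x'$.

\textbf{Step 4: The missing operator.} By Step 2 and induction, composition with $J$ maps the class $\A_\alpha$ on $\X$ into the class $\A_\alpha$ on $N$. The functional $f=\xi_{A_\emptyset}$ satisfies $f\circ J=\one_{A_\emptyset}$, so it belongs to no $\A_\alpha$ by Lemma \ref{lem:words}. By Lemma \ref{lem:basic}(iii), $x\mapsto f(x)y$ belongs to no $S_\alpha$.
\end{proof}

\section{Applications}\label{sec:applications}
We now specialize the results to some of the architectures and spaces in \cite{GF}, and restate them for function algebras.

\subsection{Classical DeepONets}
We begin with an explicit linear family that satisfies (A) but not (B). It follows the classical constructions of total non-norming subspaces. On $\X=c_0(\N\times\N_0)$, with $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, take
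\begin{align*}
    e_{k,j}(x)=\frac{x_{k,0}}{k}+x_{k,j},\qquad k,j\geq1 .
\end{align*}
Letting $j\to\infty$ recovers $x_{k,0}/k$, so these features separate points. The norm of $\sum a_{k,j}e_{k,j}$ lies between $\sum\vert a_{k,j}\vert$ and twice that number. Hence $\vert x\vert_0$ is equivalent to $\sup_{k,j}\vert e_{k,j}(x)\vert$, and thus to
\begin{align*}
    \sup_{k\geq1}\frac{\vert x_{k,0}\vert}{k}+\sup_{k,j\geq1}\vert x_{k,j}\vert .
\end{align*}
The functional $\sum_kk^{-2}x_{k,0}$ is unbounded for this norm. By Theorem \ref{thm:linear}, no sequence of architectures converges to it on all compact sets. All coordinate functionals lie in $M_{(1)}$, so the order is exactly $2$.

The same happens for point samples. Every separable Banach space embeds isometrically into $\CC(\Omega)$, where $\Omega$ is its dual unit ball with the weak$^*$ topology, a compact metrizable space. Normalized linear features become evaluations at sensor points. By Corollary \ref{cor:linear}, every countable successor ordinal is therefore the order of classical DeepONets on some closed subspace of some $\CC(\Omega)$, with a sequence of sensors that determines the input. If instead the sensors are dense in $\Omega$, then $\vert\cdot\vert_0$ is the supremum norm, and (B) holds on every closed subspace.

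\subsection{Wasserstein and Skorohod spaces}
The Wasserstein space $\mathcal P_p(\R^d)$, $1\le p<\infty$, and the Skorohod space on $[0,R]$ are separable and completely metrizable. Neither is $\sigma$-compact. The Skorohod space contains $\CC([0,R])$ as a closed subspace. In $\mathcal P_p(\R^d)$, for a unit vector $v$ and large $n$, the ball of radius $2r$ about $\mu$ contains the measures $(1-r^p/n^p)\mu+(r^p/n^p)\delta_{nv}$. Their $p$-th moments are not uniformly integrable. So compact sets have empty interior, and Baire's theorem applies.

By Theorem \ref{thm:analytic}, both spaces carry point-separating features of order $\infty$. Statement (B) on these spaces, proved in \cite{GF}, thus depends on the particular encoders and does not follow from their ability to determine the input.

\subsection{A sequential Stone--Weierstrass theorem}
\begin{corollary}
Let $\X$ be a separable metric space, and consider unital point-separating subalgebras of $\CC(\X)$ in the compact-open topology.
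\begin{enumerate}[(i)]
    \item All of them are sequentially dense if and only if $\X$ is locally compact.
    \item If $\X$ is analytic, then $\CC(\X)$ is the only sequentially closed one if and only if $\X$ is $\sigma$-compact and completely metrizable.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\Y=\R$, $\Psi=\{1\}$ and the polynomial maps for $\FF$. Then $S_0$ is the unital algebra generated by $\EE$, and $S_{\omega_1}$ is a sequentially closed algebra. So Theorems \ref{thm:rank} and \ref{thm:analytic} give necessity in (i) and (ii).

If $\X$ is locally compact, the compact-open topology is metrizable, and (i) is the Stone--Weierstrass theorem. For sufficiency in (ii), note that a sequentially closed unital algebra containing $f$ also contains $\arctan\circ f$, by polynomial approximation on growing intervals. If it separates points, it thus contains a feature family, and hence all $S_\alpha$. Now apply Theorem \ref{thm:analytic}.
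\end{proof}

\section{Conclusion}
We measured the gap between statements (A) and (B) for encoder-decoder architectures by an ordinal that depends only on the input features. For linear features on a separable Banach space, it is always countable and is given by weak$^*$ derived sets. For nonlinear features on an analytic space, its largest value is the rank of the space. That value is $\infty$ on every infinite-dimensional separable Banach space, and on Hilbert space it is attained by polynomials of degree two.

Three restrictions remain. We assumed continuous features, whereas \cite{GF} also admits discontinuous encoders. We assumed normed output spaces with linear decoders. Finally, for non-analytic input spaces we showed that the orders have no countable bound, but we do not know whether a single family of order $\infty$ always exists.

\end{document}
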